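# Well-Tempered Metadynamics Diverges Asymptotically When Its Hills Are Indefinite

Claude

*Autonomous unpublished manuscript*

The standard convergence analysis of well-tempered metadynamics assumes that the driving bias stays bounded, and it requires hills that are positive semidefinite and can add up to a flat bias. This Letter proves that both requirements are necessary: if either fails, the driving bias is unbounded with probability 1. The proof covers symmetric, nonnegative, Lipschitz hills on products of circles and compact intervals, at every finite bias factor. The sampler must relax at worst at an Arrhenius rate and respond regularly to the bias, as Langevin dynamics on a torus and uniformly ergodic lazy Metropolis chains do. No hill in this class that is exactly Gaussian near its center meets both requirements. With minimum-image or continuously truncated Gaussians on periodic variables, the error of the free energy read from the bias reaches order $\ln n$ infinitely often, where $n$ counts hills. For samplers with global moves, the bias is to leading order an equilibrium potential of the hill function, and reweighting stays consistent when the ripples of that potential are small.

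Metadynamics [1] helps a simulation cross free energy barriers by depositing repulsive hills at the visited values of a few collective variables (CVs). In its well-tempered form (WTMetaD) [2], the hills shrink where the bias is already high. The bias is then expected to settle, up to a constant, on a fixed multiple of the free energy $F$, and $F$ is routinely read from it.

That practice rests on the analysis of Dama, Parrinello, and Voth [3]. They assumed that the driving bias, the bias minus its average, remains in a compact set. They derived a limiting ordinary differential equation (ODE) and found a Lyapunov function for it when some mixture of hills is flat and the hill function is positive semidefinite. Their worked example was the minimum-image Gaussian on a circle. Fort *et al.* [4] proved convergence without compactness for discrete CVs and global proposals. Badanin and Rogacheva [5,6] recently analyzed the ODE for exact Gaussians. It converges on a circle when the Gaussians are summed over all periodic images. On an interval, where no mixture is flat and boundary artifacts are familiar [7,8], it diverges.

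These works leave open what happens when positivity fails. Yet the minimum-image Gaussian is not positive semidefinite [9,10], and simulation codes also shift and truncate their Gaussians [11]. On a periodic domain the intended end state remains an exact fixed point for such hills. The loss of one Lyapunov function does not decide whether the stochastic algorithm reaches it.

This Letter shows that it almost surely does not, under the conditions on hills and samplers specified below. The algorithm is treated with finite hills, a finite deposition interval, and no assumption that the CVs evolve autonomously. The conditional statement of Ref. [3] is not contradicted, but its boundedness hypothesis has probability zero in its own worked example. The body of the Letter gives the physical argument and the precise results. Complete proofs are in the Supplemental Material.

WTMetaD starts from $V_0=0$ and iterates

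$$V_{n+1}(s)=V_n(s)+G(s,s_{n+1})\,e^{-V_n(s_{n+1})/\Delta T}.\tag{1}$$

Here $0<\Delta T<\infty$, and $s_{n+1}$ is the CV value of the state $X_{n+1}$ reached from $X_n$ under the bias $V_n$ at temperature $T$. Write $\operatorname{osc}V=\max V-\min V$. For a measure $\mu$, define its potential $G\mu=\int G(\cdot,s)\mu(ds)$ and its energy $E(\mu)=\int G\mu\,d\mu$.

As a guiding example take $G=\omega e^{-(s-s')^2/\sigma^2}$ on a circle of unit length, with the minimum-image convention. This hill has a kink opposite its center. Integration by parts gives the Fourier coefficients

$$\hat G_k=-(-1)^k\,\frac{\omega e^{-1/(4\sigma^2)}}{2\pi^2\sigma^2k^2}+O(k^{-4}).\tag{2}$$

All large even modes are negative, whatever the width. Oversampling such a mode lowers the bias where the excess lies and so attracts further sampling.

The ODE shows where this feedback leads. Put $b=1/T+1/\Delta T$ and let $p\propto e^{-F/T-bV}$ be the tempering-reweighted distribution. In an auxiliary time $\tau$ of order $\ln n$, it obeys the replicator equation $dp/d\tau=-b\,[Gp-E(p)]\,p$ [5,6]. If $Gp_c$ equals a constant $E_c$, then

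$$\frac{dE(p)}{d\tau}=-2b\operatorname{Var}_p(Gp),\qquad \frac{dD(p_c\|p)}{d\tau}=b\,[E_c-E(p)],\tag{3}$$

where $D$ is relative entropy. The second identity is the Lyapunov calculation of Ref. [3]. With indefinite hills $E(p)$ can fall below $E_c$. The first identity then keeps it there, and the second makes the relative entropy grow linearly in $\tau$.

The difficulty is to exclude trajectories that keep $E(p)\ge E_c$ forever. Standard theorems on the avoidance of unstable states [12–14] do not directly apply. Those trajectories need not converge or even have bounded bias, the noise is Markovian, and infinitely many unstable rates accumulate at zero.

Two observations overcome this. First, on such a trajectory Eq. (3) makes $E(p)-E_c$ decreasing and integrable, hence $o(1/\tau)$. It follows that $p$ barely moves between times $n$ and $n^L$, for any fixed $L$. Second, the sampler can be briefly tilted along an unstable mode, too weakly to change the law of the trajectory appreciably. The tilted and original runs can nevertheless be coupled so that they separate before time $n^L$. Only one of them can have stayed still, so staying still has conditional probability at most about $1/2$, and a zero-one law reduces this to zero. Comparing two runs to escape a saddle is an idea from nonconvex optimization [15]. Here the perturbation comes from a change of measure instead of injected noise.

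The argument extends well beyond the example. Let the CV space $S$ be a product of $d$ circles and compact intervals, let $F$ be bounded, and let $G$ be symmetric, nonnegative, Lipschitz, and positive on the diagonal. The design conditions of Ref. [3] take the following form.

**(D1)** $Gp_c$ is a constant $E_c$ for some probability density $p_c$ bounded above and away from zero.

**(D2)** $E(\nu)\ge0$ for every finite signed measure $\nu$ of total mass zero.

Given (D1), condition (D2) is equivalent to positive semidefiniteness. All results below assume this setting and the sampler conditions in Eqs. (7)–(9), with any fixed initial state.

**Theorem 1.** *If (D1) or (D2) fails, then $\sup_n\operatorname{osc}V_n=\infty$ with probability 1. If (D1) holds and (D2) fails, then with probability 1*

$$\limsup_{n\to\infty}\frac{\operatorname{osc}V_n}{\ln n}>0.\tag{4}$$

The order $\ln n$ is the largest that Eq. (1) allows. Since $F$ is bounded, the estimate $-(1+T/\Delta T)V_n$ has errors of the same order. Smoothing the cutoff of a Gaussian does not help.

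**Corollary.** *Suppose that $G(s,s')=\omega e^{-|s-s'|^2}+\text{const}$ whenever $s$ and $s'$ are within some fixed distance, where $\omega>0$ and $|\cdot|$ is any Euclidean norm. Then $\sup_n\operatorname{osc}V_n=\infty$ with probability 1. If $S$ is a torus and $G$ depends only on $s-s'$, then Eq. (4) holds with probability 1.*

More can be said when the growing bias does not slow the sampler too much. Let $\theta$ be the Arrhenius coefficient defined below, and let $\mathcal M$ be the event $\limsup\theta\operatorname{osc}V_n/\ln n<\kappa_0$, where $\kappa_0>0$ is an absolute constant. This event is certain if $\theta=0$, as for samplers with global moves, or if $\theta\Delta T$ is small enough. Call a probability measure $\mu$ an *equilibrium measure* if $G\mu\ge E(\mu)$ everywhere.

**Theorem 2.** *The following hold almost surely on $\mathcal M$.*

*(a) There are a number $E_\infty>0$ and probability measures $\mu_n$, all of whose weak limit points are equilibrium measures of energy $E_\infty$, such that uniformly on $S$*

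$$V_n=\Delta T\ln n\,\big[G\mu_n/E_\infty+o(1)\big].\tag{5}$$

*(b) Assume (D1). If (D2) holds, then $\operatorname{osc}V_n=o(\ln n)$. If (D2) fails, then $\liminf\operatorname{osc}V_n/\ln n>0$.*

*(c) If also $\limsup\operatorname{osc}V_n/\ln n<T/3$, then Tiwary–Parrinello reweighting [16] is consistent. That is, for each bounded observable $\mathcal O$,*

$$\frac{\sum_{j<n}\mathcal O(X_{j+1})W_j(s_{j+1})}{\sum_{j<n}W_j(s_{j+1})}\to\langle\mathcal O\rangle_\pi,\qquad W_j=e^{V_j/T}\,\frac{\int e^{V_j/\Delta T}ds}{\int e^{bV_j}ds},\tag{6}$$

*where $\pi$ is the unbiased equilibrium distribution.*

For $\theta=0$, the hypothesis of (c) holds for every hill that is uniformly close enough to a given hill satisfying (D1) and (D2). Reweighting then converges even when the bias does not.

It remains to state the conditions on the sampler. Let $P_V$ be the transition kernel, on a Polish state space, over one deposition interval at fixed Lipschitz bias $V$. Let $\pi_V\propto e^{-V/T}\pi$ be its equilibrium. Fix $q>\max(d,2)$ and let $\|\cdot\|$ be the $W^{1,q}(S)$ norm. For constants $K\ge1$ and $\theta\ge0$, put

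$$R(V)=K(1+\operatorname{Lip}V)^Ke^{\theta\operatorname{osc}V}.$$

We require a function $\chi\ge0$ on states such that, for all $x$, $j$, $V$, and $V'$,

$$\|P_V^j(x,\cdot)-\pi_V\|_{\rm TV}\le R(V)\,e^{K\chi(x)^2-j/R(V)},\tag{7}$$

$$d_H\big(P_V(x,\cdot),P_{V'}(x,\cdot)\big)\le R(V)\,\|V-V'\|,\tag{8}$$

$$P_Ve^{\chi}\le e^{\chi}+e^{K(1+\operatorname{Lip}V)}.\tag{9}$$

Here $d_H$ is the Hellinger distance. The first condition permits Arrhenius slowing, and the second requires a regular response to the bias. The third controls the momentum, whose size is $\chi$; without inertia one takes $\chi=0$. The Supplemental Material verifies them for overdamped and underdamped Langevin dynamics on a torus and for uniformly ergodic lazy Metropolis chains.

The hill conditions proposed in Ref. [3] are thus necessary for a bounded driving bias. On a periodic domain they can be met by image-summed Gaussians or by compactly supported positive definite functions [17]. The divergence proved here is asymptotic and can be very slow. Linear theory gives a negative mode the growth $n^{(1+\Delta T/T)|\hat G_k|/\hat G_0}$, which is negligible in practical runs with distant cutoffs. The theorems do not cover discontinuous hills, nonsymmetric ones such as adaptive or grid-interpolated Gaussians, or integrator error. For local samplers outside $\mathcal M$, only the upper limit in Eq. (4) is established.

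[1] A. Laio and M. Parrinello, Proc. Natl. Acad. Sci. U.S.A. **99**, 12562 (2002).
[2] A. Barducci, G. Bussi, and M. Parrinello, Phys. Rev. Lett. **100**, 020603 (2008).
[3] J. F. Dama, M. Parrinello, and G. A. Voth, Phys. Rev. Lett. **112**, 240602 (2014).
[4] G. Fort, B. Jourdain, T. Lelièvre, and G. Stoltz, arXiv:1610.09194.
[5] A. Badanin and O. Rogacheva, arXiv:2609.01934.
[6] A. Badanin and O. Rogacheva, arXiv:2611.36619.
[7] Y. Crespo, F. Marinelli, F. Pietrucci, and A. Laio, Phys. Rev. E **81**, 055701 (2010).
[8] M. McGovern and J. de Pablo, J. Chem. Phys. **139**, 084102 (2013).
[9] T. Gneiting, Bernoulli **19**, 1327 (2013).
[10] N. Da Costa, C. Mostajeran, and J.-P. Ortega, arXiv:2302.10623.
[11] V. Kapil, arXiv:2611.00483.
[12] R. Pemantle, Ann. Probab. **18**, 698 (1990).
[13] M. Benaïm and O. Raimond, arXiv:math/0309356.
[14] O. Raimond and P. Tarrès, arXiv:2311.02978.
[15] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, Proc. Mach. Learn. Res. **70**, 1724 (2017).
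[16] P. Tiwary and M. Parrinello, J. Phys. Chem. B **119**, 736 (2015).
[17] H. Wendland, Adv. Comput. Math. **4**, 389 (1995).
[18] I. Pinelis, Ann. Probab. **22**, 1679 (1994).
[19] E. Lukacs, *Characteristic Functions* (Griffin, London, 1970), 2nd ed.
[20] I. J. Schoenberg, Trans. Am. Math. Soc. **44**, 522 (1938).
[21] R. Holley and D. Stroock, J. Stat. Phys. **46**, 1159 (1987).
[22] J. Dolbeault, C. Mouhot, and C. Schmeiser, Trans. Am. Math. Soc. **367**, 3807 (2015).

---

## Supplemental Material

### A. Bounds valid on every trajectory

Put $\alpha=1/\Delta T$ and $\beta=1/T$, so $b=\alpha+\beta$. Let $\rho\propto e^{-\beta F}ds$ be the CV marginal of $\pi$, and let $\mathcal F_t$ be the history up to time $t$. Positive constants $c,C$ may depend on the model, and $n$ is large. The hills are bounded in $\|\cdot\|$, and $\|\cdot\|_\infty\le C\|\cdot\|$. Define

$$Z(V)=\int e^{-bV}d\rho,\qquad p(V)=\frac{e^{-bV}\rho}{Z(V)},\qquad p_n=p(V_n),\qquad m_n=\min V_n,$$

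$$\epsilon_n=\frac{Z(V_n)}{\int e^{-\beta V_n}d\rho},\qquad\tau_n=\sum_{j<n}\epsilon_j,\qquad h_n=\epsilon_nGp_n.$$

Thus $h_n$ is the mean of the next hill when the next state is drawn from $\pi_{V_n}$. The *weight* of that hill is $e^{-\alpha V_n(s_{n+1})}$.

**Lemma 1.** *For any sequence of hill centers, the first $n$ hills have total weight at most $C_G\Delta T\ln n+C$, where $C_G$ depends only on $G$ and $S$. Hence $\|V_n\|_\infty+\operatorname{Lip}V_n\le C\ln n$. Moreover,*

$$e^{\alpha m_n}\le Cn,\qquad -b^{-1}\ln Z(V_n)=m_n+O(\ln\ln n),\qquad(\ln n)^{-C}\le\epsilon_ne^{\alpha m_n}\le1.$$

*Proof.* If $x_n\ge0$ and $x_{n+1}\le x_n+Ce^{-x_n}$, then $e^{x_{n+1}}\le e^{x_n}+e^C$, so $x_n\le\ln n+O(1)$. This applies to $\alpha m_n$.

Partition $S$ into finitely many cells of positive volume such that $G\ge g_0>0$ on pairs from the same cell. If a cell holds weight $M$, the next hill in it has weight at most $e^{-\alpha g_0M}$. The same bound therefore applies to $\alpha g_0M$. Sum over the cells.

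Finally, $V_n\le m_n+1$ on a ball of radius $c/\ln n$, which gives the last two estimates. ∎

The cells also show that $E(\mu)\ge c$ and $\langle G\mu\rangle_\rho\ge c$ for every probability measure $\mu$. Lemma 1 shows that $\mathcal M$ is certain when $\theta\Delta T$ is small.

### B. Averaging without a bounded bias

For a window $[n,n^L]$ or $[n,2n]$, set $r=n^\kappa$ and $\ell=\lceil r^3\rceil$. Block $k$ runs from $t_k=n+k\ell$ to $t_{k+1}$. The symbol $r^*$ denotes a bound $Cr^{C_0}$ with an absolute exponent $C_0$. Only finitely many such exponents occur. Fix $\kappa<1/100$ so small that every $r^*$ is $O(n^{1/100})$, and put $\kappa_0=\kappa/12$. Call a time $t$ in the window *regular* if

$$R(V_t)\le r,\qquad\chi(X_t)^2\le r,\qquad e^{-\alpha m_t}\le r/t.$$

**Lemma 2.** *Let $0<\kappa'\le\kappa_0$. Almost surely on the event $\limsup\theta\operatorname{osc}V_n/\ln n<\kappa'$, all large $t$ satisfy*

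$$R(V_t)\le t^{\kappa'},\qquad\chi(X_t)\le\ln^2t,\qquad e^{-\alpha m_t}\le t^{11\kappa'-1}.$$

*Proof.* The first bound follows from Lemma 1. Equation (9) gives $\mathbb Ee^{\chi(X_t)}\le t^C$, and the second follows by Borel–Cantelli.

For the third, use $r=n^{\kappa'}$ in this proof and divide $[n/2,n]$ into blocks of length $\lceil r^3\rceil$. Put $x=r^{11}/n$ and $y=xr^{-6}$. Call a block eligible if its starting time $t$ has $R(V_t)\le r$, $\chi(X_t)^2\le r$, and $e^{-\alpha m_t}\ge x$.

In an eligible block, the set $\Omega=\{V_t\le m_t+1\}$ has $\pi_{V_t}$-probability at least $(\ln n)^{-C}$. By Eq. (7), the chain with bias frozen at $V_t$ ends the block in $\Omega$ with probability at least $2/r$. Until weight $y$ has been deposited, Eq. (8) couples the true and frozen chains with failure probability at most $Cr^3\cdot ry\le1/r$. A hill placed in $\Omega$ before then has weight at least $cx\ge y$. Each eligible block therefore deposits weight at least $y$ with conditional probability at least $1/r$.

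If $e^{-\alpha m_n}\ge x$ and the first two bounds hold on $[n/2,n]$, every block is eligible, because $m_t$ is nondecreasing. Outside an event of probability $e^{-cn/r^4}$, the total weight is then at least $cyn/r^4=cr$. This contradicts Lemma 1. Borel–Cantelli completes the proof. ∎

Consequently, almost surely on $\mathcal M$, all times in $[n,2n]$ are regular for large $n$. On the smaller event

$$\mathcal B=\{\operatorname{osc}V_n=o(\ln n)\},$$

the same holds on $[n,n^L]$ for each fixed $L$, by taking $\kappa'=\kappa_0/L$.

Suppose that $t=t_{k-1}$ is regular. During the next $2\ell$ steps every weight is at most $r/t$, so the bias moves by at most $r^*/t$ in $\|\cdot\|$. By Eq. (8), the path is within total variation $r^*/t$ of the chain frozen at $V_t$. By Eq. (7), for $\ell\le i\le2\ell$,

$$\big\|\operatorname{Law}(X_{t+i}\mid\mathcal F_t)-\pi_{V_t}\big\|_{\rm TV}\le r^*/t.\tag{S1}$$

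Replacing each bias in block $k$ by $V_t$ then shows that the increment $B_k=V_{t_{k+1}}-V_{t_k}$ satisfies

$$\Big\|\mathbb E[B_k\mid\mathcal F_{t_{k-1}}]-\sum_{t_k\le j<t_{k+1}}h_j\Big\|\le r^*/t_k^2.\tag{S2}$$

Martingale differences in $L^q$, $q\ge2$, satisfy $\mathbb E\|\sum d_k\|^2\le(q-1)\sum\mathbb E\|d_k\|^2$ [18]. The same holds in $W^{1,q}$, which is a subspace of an $L^q$ space. Suppose that $d_k$ is $\mathcal F_{t_{k+1}}$-measurable with $\mathbb E[d_k\mid\mathcal F_{t_{k-1}}]=0$. Treating even and odd $k$ separately and applying Doob's inequality gives

$$\mathbb E\max_J\Big\|\sum_{k\le J}d_k\Big\|^2\le C\sum_k\mathbb E\|d_k\|^2.\tag{S3}$$

**Lemma 3.** *Almost surely on $\mathcal M$, the series $\sum_{j\ge n}(V_{j+1}-V_j-h_j)$ converges and has norm $O(n^{-1/3})$.*

*Proof.* On $[n,2n]$, take $d_k=B_k-\mathbb E[B_k\mid\mathcal F_{t_{k-1}}]$ if $t_{k-1}$ is regular, and $d_k=0$ otherwise. The right side of Eq. (S3) is at most $r^*/n$. The partial sums thus exceed $n^{-1/3}$ with probability at most $r^*n^{-1/3}$, which is summable along $n=2^i$. When all times are regular, the errors in Eq. (S2), the first block, and an incomplete last block contribute at most $r^*/n$. Sum over dyadic windows. ∎

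### C. The long-time behavior of the bias

Work on $\mathcal M$. Let $\hat V_n$ be $V_n$ plus the series in Lemma 3, and set $\hat p_n=p(\hat V_n)$ and $E_n=E(\hat p_n)$. Then

$$\hat V_{n+1}-\hat V_n=h_n=\epsilon_n\big[G\hat p_n+O(n^{-1/3})\big],\qquad\epsilon_n\le n^{\kappa-1}.$$

Taylor expansion gives the following, each with error $O(\epsilon_nn^{-1/3})$, measured in total variation in the first line:

$$\begin{aligned}\hat p_{n+1}-\hat p_n&=-b\epsilon_n(G\hat p_n-E_n)\hat p_n,\\E_{n+1}-E_n&=-2b\epsilon_n\operatorname{Var}_{\hat p_n}(G\hat p_n),\\\ln Z(\hat V_{n+1})-\ln Z(\hat V_n)&=-b\epsilon_nE_n.\end{aligned}\tag{S4}$$

The errors have tail sums $O(n^{-1/4})$, so $E_n$ converges to some $E_\infty>0$.

*Proof of Theorem 2(a).* Put $\mu_n=\tau_n^{-1}\sum_{j<n}\epsilon_jp_j$. Lemma 3 gives $V_n=\tau_nG\mu_n+O(1)$. Integrating against $\rho$ shows that $\tau_n\le C\ln n$.

By Lemma 1, also $\tau_n\ge n(\ln n)^{-C}e^{-\alpha m_n}$. Together with $e^{\alpha m_n}\le Cn$, these bounds give $m_n\sim\Delta T\ln n$. In particular $\tau_n\to\infty$. The last line of Eq. (S4) and Lemma 1 now yield

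$$m_n\sim E_\infty\tau_n\sim\Delta T\ln n.\tag{S5}$$

This proves Eq. (5) and shows that $\min G\mu_n\to E_\infty$.

Since $D(p_j\|\rho)\ge0$, we have $m_j\le\langle V_j\rangle_{p_j}\le-b^{-1}\ln Z(V_j)$. Hence $\langle V_j\rangle_{p_j}\sim E_\infty\tau_j$. By symmetry of $G$,

$$\tau_n^2E(\mu_n)=2\sum_{j<n}\epsilon_j\big[\langle V_j\rangle_{p_j}+O(1)\big]+O(1)\sim E_\infty\tau_n^2.$$

Every limit point $\mu$ therefore has $\min G\mu=E(\mu)=E_\infty$. ∎

**Lemma 4.** *Assume (D1). Almost surely on $\mathcal B$, we have $E_\infty=E_c$ and $\sup_nD(p_c\|p_n)<\infty$. Moreover, for each $L$,*

$$\sup_{n\le t\le n^L}\|p_t-p_n\|_{\rm TV}\to0,\qquad\|Gp_n-E_c\|_\infty\to0.$$

*Proof.* By symmetry, $\langle G\mu\rangle_{p_c}=E_c$ for every probability measure $\mu$. On $\mathcal B$, the potential $G\mu_n$ becomes flat, so $E_\infty=E_c$. Put

$$\Sigma_n=\sum_{j\ge n}\epsilon_j\operatorname{Var}_{\hat p_j}(G\hat p_j).$$

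Then $E_n-E_c=2b\Sigma_n+O(n^{-1/4})$. Up to a constant, $D(p_c\|\hat p_n)$ equals $b\langle\hat V_n\rangle_{p_c}+\ln Z(\hat V_n)$. Hence

$$D(p_c\|\hat p_{n+1})-D(p_c\|\hat p_n)=-2b^2\epsilon_n\Sigma_n+O(\epsilon_nn^{-1/4}).$$

The relative entropy is nonnegative, so it is bounded and $\sum\epsilon_n\Sigma_n<\infty$. Because $\Sigma_n$ is nonincreasing, $\Sigma_n(\tau_n-\tau_{\lfloor\sqrt n\rfloor})\to0$. Thus $\Sigma_n=o(1/\ln n)$ by Eq. (S5).

The first line of Eq. (S4) and the Cauchy–Schwarz inequality give, uniformly for $n\le t\le n^L$,

$$\|p_t-p_n\|_{\rm TV}\le b(\tau_t\Sigma_n)^{1/2}+o(1)\to0.$$

It follows that $V_{n^2}-V_n=(\tau_{n^2}-\tau_n)[Gp_n+o(1)]$. The left side has oscillation $o(\ln n)$, so $\operatorname{osc}Gp_n\to0$. The $p_c$-average of $Gp_n$ is $E_c$, which gives the last claim. ∎

### D. The flat state is avoided

Assume that (D1) holds and (D2) fails. For an integer $L$ and $\eta_0>0$, let $\mathcal G_n$ be the event that every $t\in[n,n^L]$ is regular, that

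$$\|p_t-p_n\|_{\rm TV}\le\eta_0,\qquad\|Gp_t-E_c\|_\infty\le\eta_0$$

at all these times, and that

$$(L-2)\frac{\Delta T}{E_c}\ln n\le\tau_{n^L}-\tau_{2n}\le\tau_{n^L}-\tau_n\le\ln^2n.$$

By Lemmas 2 and 4 and Eq. (S5), $\mathcal G_n$ holds for all large $n$, almost surely on $\mathcal B$.

**Proposition.** *For each $K_0$ there are $L$ and $\eta_0$ such that $\mathbb P(\mathcal G_n\mid\mathcal F_n)\le\frac12+o(1)$, uniformly over histories with $D(p_c\|p_n)\le K_0$.*

*Proof.* Fix such a history and write $p=p_n$. We may assume that $n$ is regular. Constants may now depend on $K_0$.

*Step 1: an unstable mode.* On the mean-zero subspace of $L^2(p)$ define

$$Af=-b\,\big[G(fp)-\langle G(fp)\rangle_p\big].$$

This operator is self-adjoint, has Hilbert–Schmidt norm at most $b\|G\|_\infty$, and maps boundedly into the Lipschitz functions. Its quadratic form is $-bE(fp)$.

Since (D2) fails and $G$ is continuous, there are finitely many disjoint balls $\Omega_i$ and numbers $a_i$ with sum zero such that $E(\sum a_i\nu_i)\le-c$ for all probability measures $\nu_i$ on $\Omega_i$. The inequality

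$$D(p_c\|p)\ge-p_c(\Omega_i)\ln p(\Omega_i)-\ln2$$

gives $p(\Omega_i)\ge c$. Testing with $f=\sum a_i1_{\Omega_i}/p(\Omega_i)$ shows that the top eigenvalue $\Lambda$ of $A$ is at least some $\lambda>0$ independent of $p$. A corresponding normalized eigenfunction $\varphi=A\varphi/\Lambda$ has sup norm and Lipschitz constant at most $C$.

At most $(2b\|G\|_\infty/\lambda)^2$ eigenvalues exceed $\lambda/2$. Some interval $(a-g,a+g)\subset[\lambda/2,\lambda]$ is therefore free of spectrum, with $g>0$ independent of $p$. Let $\Pi$ be the spectral projection above this gap. Choose $L\ge3$ so that $(L-2)\lambda\Delta T/E_c\ge8$.

*Step 2: a tilted copy.* Put $\delta=n^{-2/3}$, and let $n_1$ be the first block time after $n+n^{9/10}$. A second copy $(X',V')$ starts from the same history and obeys Eq. (1). It samples with the kernel $P_{V'_j+\delta_j\varphi}$, where $\delta_j=\delta$ for $j<n_1$ and $\delta_j=0$ afterward.

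Before $n_1$, the total weight added is $O(rn^{-1/10})$, so $R(V'_j)\le2r$. Uniform bounds on squared Hellinger distances add over successive transitions. By Eq. (8), the laws of the two entire paths thus satisfy

$$d_H^2\le Cn^{9/10}r^2\delta^2=o(1).$$

If $\mathcal G'_n$ is the event $\mathcal G_n$ for the second copy, its probability differs from that of $\mathcal G_n$ by $o(1)$. It suffices to couple the copies so that $\mathbb P(\mathcal G_n\cap\mathcal G'_n)=o(1)$.

*Step 3: the coupling.* Proceed block by block. If the two states agree at the start of a block, couple the two path segments maximally. Otherwise couple their end points maximally, and fill in each segment from its conditional law. Each copy retains its own law given the joint history at block times, which we now denote by $\mathcal F_{t_k}$.

Let $h'_j$ be the mean hill of the second copy under $\pi_{V'_j+\delta_j\varphi}$. Equations (S1) and (S2) hold for that copy with the tilted equilibrium, except across the switch at $n_1$. Define

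$$U_j=V'_j-V_j,\qquad N_j=U_j-\sum_{n\le i<j}(h'_i-h_i),\qquad\Theta_j=\delta+\max_{i\le j}\|U_i\|_\infty.$$

We claim that on $\mathcal G_n\cap\mathcal G'_n$, outside an event of probability $o(1)$,

$$\|N_j\|_\infty\le n^{-1/9}\Theta_j\tag{S6}$$

for all $j\le n^L$ up to and including the first time $\|U_j\|_\infty>1$.

Consider the $O(\ln n)$ levels $z=2^i\delta$ needed to cover the bound on $\|U_j\|$ from Lemma 1. Suppose that $t=t_{k-1}$ is regular for both copies and $\|U_t\|\le z$. Note that $z\ge\delta\ge1/t$. All biases used for sampling in the next two blocks then lie within $r^*z$ of $V_t$.

The states at $t_k$ differ with probability at most $r^*z$. This follows from Eq. (8) if they agreed at $t$, and from Eq. (S1) otherwise. If they agree at $t_k$, Eq. (8) shows that the paths in block $k$ differ with probability at most $r^*z$. Always $\|B'_k-B_k\|\le r^*/t$, and this improves to $r^*z/t$ when the paths agree. Since $z\le r$,

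$$\mathbb E\big[\|B'_k-B_k\|^2\mid\mathcal F_{t_{k-1}}\big]\le r^*z/t_k^2.$$

Apply Eq. (S3) to the centered differences $B'_k-B_k$, multiplied by the indicator of the above supposition. Their partial sums exceed $n^{-1/8}z$ with probability at most $r^*n^{-3/4}/z\le r^*n^{-1/12}$. The union over levels has probability $o(1)$.

The errors in Eq. (S2), the first block, the block starting at $n_1$, and an incomplete block total at most $r^*/n\le n^{-1/8}\delta$. For each $j$, choose the smallest level at least $\max_{i\le j}\|U_i\|$. This gives

$$\|N_j\|\le Cn^{-1/8}\Big(\delta+\max_{i\le j}\|U_i\|\Big).$$

While $\|U_i\|_\infty\le1$, we have $\|h'_i-h_i\|\le C\epsilon_i(\|U_i\|_\infty+\delta)$. Hence

$$\max_{i\le j}\|U_i\|\le\max_{i\le j}\|N_i\|+C\Theta_j\ln^2n.$$

Combining the last two displays proves Eq. (S6). The rest of the proof is deterministic: we show that Eq. (S6) and $\mathcal G_n\cap\mathcal G'_n$ are incompatible.

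*Step 4: separation.* Choose small constants in the order $c_1$, then $\eta\ll c_1^2$, then $\eta_0\ll c_1^2\eta$. They depend only on $K_0$ and the model. Decompose $U_j-N_j=f_j+w_j$, where $\langle f_j\rangle_p=0$ and $w_j$ is constant. The definitions give

$$h'_j=\epsilon_j\,\frac{G\big(e^{-bU_j-\beta\delta_j\varphi}p_j\big)}{\big\langle e^{-\beta(U_j+\delta_j\varphi)}\big\rangle_{\pi_{V_j}}}.$$

Expand this expression, and use that $p_j$ is within $\eta_0$ of $p$ and that $Gp_j$ and $Gp$ are within $\eta_0$ of $E_c$. While $\|U_j\|_\infty\le\eta$,

$$\frac{h'_j-h_j}{\epsilon_j}=Af_j+\frac{\beta\Lambda}{b}\delta_j\varphi-\alpha E_cw_j+\beta E_c\langle f_j+\delta_j\varphi\rangle_{\pi_{V_j}}+\mathcal R_j,\tag{S7}$$

where the remainder satisfies

$$e_j:=\|\mathcal R_j\|_\infty\le C(\eta_0+\|U_j\|_\infty+\delta_j)(\|U_j\|_\infty+\delta_j)+C\|N_j\|_\infty.$$

The left side of Eq. (S7), times $\epsilon_j$, is exactly the increment of $f_j+w_j$. With $L^2(p)$ norms, define

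$$u_j=\|\Pi f_j\|_2,\qquad v_j=\|f_j-\Pi f_j\|_2,\qquad Q_j=u_j-v_j-c_1\|f_j\|_\infty-c_1^2|w_j|.$$

The tilt lasts an auxiliary time $\tau^*=\tau_{n_1}-\tau_n$. By Lemma 1 and regularity,

$$n^{-1/10}(\ln n)^{-C}\le\tau^*\le2rn^{-1/10}.$$

During the tilt, $\|U_j\|_\infty\le(n^{-1/9}+C\tau^*)\Theta_j$. Hence $\Theta_j\le2\delta$ and $\|U_j\|_\infty=o(\delta)$. Summing Eq. (S7) gives, in sup norm,

$$f_{n_1}=\delta\tau^*\big[\beta\Lambda\varphi/b+O(\eta_0)+o(1)\big],\qquad|w_{n_1}|\le C\delta\tau^*.$$

Since $\Pi\varphi=\varphi$, it follows that $Q_{n_1}\ge c\,\delta\tau^*\ge1/n$.

Now let $j\ge n_1$, with $\|U_i\|_\infty\le\eta$ for $i\le j$. Suppose inductively that $Q_i\ge0$ and $u_i$ is nondecreasing for $n_1\le i\le j$. Then $\|f_i\|_\infty+|w_i|\le u_j/c_1^2$ at those times, and $\delta\le Cu_j/\tau^*$. Equation (S6) therefore gives $\|N_j\|_\infty=o(u_j)$. Consequently

$$e_j\le\big[C(\eta+\eta_0)/c_1^2+o(1)\big]u_j.$$

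Because $\epsilon_j\to0$, Eq. (S7) and the spectral gap yield

$$\begin{aligned}u_{j+1}&\ge[1+(a+g)\epsilon_j]u_j-\epsilon_je_j,\\v_{j+1}&\le[1+(a-g)\epsilon_j]v_j+\epsilon_je_j,\\\|f_{j+1}\|_\infty&\le\|f_j\|_\infty+C\epsilon_j(u_j+v_j+e_j),\\|w_{j+1}|&\le|w_j|+C\epsilon_j(\|f_j\|_\infty+e_j).\end{aligned}$$

The last line uses the negative sign of the term $-\alpha E_cw_j$. Our choices ensure that $Cc_1\le g/2$ and $Ce_j\le gu_j/2$. Thus $u_{j+1}\ge u_j$ and

$$Q_{j+1}\ge(1+a\epsilon_j)Q_j,$$

which closes the induction.

If $\|U_j\|_\infty\le\eta$ throughout the window, the choice of $L$ gives

$$Q_{n^L}\ge n^{-1}\exp\big[\lambda(\tau_{n^L}-\tau_{2n})/4\big]\ge n.$$

This is impossible, since $Q_j\le u_j\le C$ there. So there is a first $j\le n^L$ with $\|U_j\|_\infty>\eta$. At that time $\|U_j\|_\infty=\eta+o(1)$, $Q_j\ge0$, and $\|N_j\|_\infty=o(u_j)$. Hence $u_j\ge c_1^2\eta/2$.

*Step 5: the separation is visible.* The function $\psi=\Pi f_j/u_j$ is the image under $A$ of a function of norm at most $1/a$, so $\|\psi\|_\infty\le C$. Since $p'_j\propto e^{-bU_j}p_j$,

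$$\langle\psi\rangle_{p'_j}-\langle\psi\rangle_{p_j}=-b\operatorname{Cov}_{p_j}(\psi,U_j)+O(\eta^2)=-bu_j+O(\eta^2+\eta\eta_0)+o(1).$$

The right side has magnitude at least $bc_1^2\eta/4$. On $\mathcal G_n\cap\mathcal G'_n$, the left side is $O(\eta_0)$, because both distributions are within $\eta_0$ of $p$. This contradicts $\eta_0\ll c_1^2\eta$. ∎

### E. Completion of the proofs

*Proof of Theorem 1.* Let (D1) hold and (D2) fail, and suppose that $\mathbb P(\mathcal B)>0$. By Lemma 4 there are $K_0$ and $n_0$ such that

$$\mathcal C=\Big\{\sup_nD(p_c\|p_n)\le K_0\Big\}\cap\bigcap_{n\ge n_0}\mathcal G_n$$

has positive probability, with $L$ and $\eta_0$ taken from the Proposition. The Proposition gives $\mathbb P(\mathcal C\mid\mathcal F_n)\le\frac12+o(1)$. Lévy's zero-one law says that this conditional probability tends to 1 almost surely on $\mathcal C$, a contradiction. This proves Eq. (4).

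Finally, suppose that $\sup_n\operatorname{osc}V_n<\infty$ with positive probability. This event lies in $\mathcal M$. On it, the densities of all $p_n$, and hence of all $\mu_n$, lie in a common interval $[1/C,C]$. By Eq. (5), any limit point has a constant potential, so (D1) holds. Equation (4) then forces (D2) as well. ∎

*Proof of Theorem 2(b).* An equilibrium measure $\mu$ satisfies $E(\mu)\le\langle G\mu\rangle_{p_c}=E_c$, with equality exactly when $G\mu$ is constant.

If (D2) holds, then $E(\mu)-E_c=E(\mu-p_c)\ge0$. Every equilibrium potential is then flat, and Eq. (5) gives $\operatorname{osc}V_n=o(\ln n)$.

If (D2) fails, $E_\infty=E_c$ would likewise imply the null event $\mathcal B$. So $E_\infty<E_c$, and Eq. (5) gives

$$\liminf\operatorname{osc}V_n/\ln n\ge\Delta T\,(E_c/E_\infty-1)>0.\qquad∎$$

*Proof of Theorem 2(c).* The ball estimate of Lemma 1, applied at the maximum of $V_j$, gives $W_j\le(\ln j)^C$. Also,

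$$\langle\mathcal OW_j\rangle_{\pi_{V_j}}=a_j\langle\mathcal O\rangle_\pi,\qquad a_j:=\langle W_j\rangle_{\pi_{V_j}}\ge e^{-\beta\operatorname{osc}V_j}.$$

On $[n,2n]$, the summands $\mathcal O(X_{j+1})W_j(s_{j+1})/n$ have size at most $r^*/n$. A small change of bias changes them by a relative amount of the same order. The proof of Lemma 3 therefore applies to them and gives

$$\sum_{j<n}\mathcal O(X_{j+1})W_j(s_{j+1})=\langle\mathcal O\rangle_\pi\sum_{j<n}a_j+O(n^{2/3}).$$

The hypothesis implies that $n^{-2/3}\sum_{j<n}a_j\to\infty$. Divide by the same formula for $\mathcal O=1$. ∎

For the remark following Theorem 2, let hills $G_k$ converge uniformly to a hill $G$ satisfying (D1) and (D2). Every weak limit of equilibrium measures for $G_k$ is an equilibrium measure for $G$, and the potentials converge uniformly along the corresponding subsequence. The limiting potential is flat. So for large $k$, Eq. (5) implies the hypothesis of (c).

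*Proof of the Corollary.* We show that (D1) and (D2) cannot both hold. The argument is a version of the rigidity of analytic characteristic functions [19].

Under (D2), Schoenberg's theorem [20] gives a map $\Phi$ from $S$ into a Hilbert space with

$$\|\Phi(s)-\Phi(s')\|^2=G(s,s)+G(s',s')-2G(s,s').$$

On each small neighborhood, these are the distances of the real-analytic feature map of the Gaussian kernel on $\mathbb R^d$. A distance-preserving correspondence between subsets of Hilbert spaces extends to an affine isometry of their closed affine spans. Hence $\Phi$ is real-analytic. Since $G$ is constant on the diagonal, $G(\cdot,s')$ is real-analytic too, and it follows the Gaussian formula along every path.

This is impossible if some coordinate is periodic. If none is, $G$ is an untruncated Gaussian plus a constant. Up to that constant, $Gp_c$ then extends to a positive analytic function on $\mathbb R^d$ that vanishes at infinity. It cannot be constant on $S$, so (D1) fails.

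On a torus with $G$ depending only on $s-s'$, the uniform density satisfies (D1). Theorem 1 gives both claims. ∎

### F. Samplers satisfying Eqs. (7)–(9)

*Metropolis chains.* Let $P_V$ hold with probability $1/2$ and otherwise make a Metropolis–Hastings step with a fixed proposal. Take $\chi=0$. Changing $V$ to $V'$ multiplies acceptance probabilities by factors within $e^{\pm\beta\operatorname{osc}(V-V')}$. Since the holding probability is at least $1/2$, the likelihood ratio of the two kernels is $1+O(\|V-V'\|_\infty)$ for small changes. This proves Eq. (8).

Also $P_V\ge\frac12e^{-\beta\operatorname{osc}V}P_0$. If $P_0^k(x,\cdot)\ge c\pi$ for some $k$ and all $x$, Doeblin's theorem gives Eq. (7) with $\theta=k\beta$.

Suppose instead that the proposal is symmetric with density bounded below, and that $\pi$ has bounded density. Then $\pi_V$ has density at most $C(1+\operatorname{Lip}V)^d$, and $P_V(x,\cdot)\ge c(1+\operatorname{Lip}V)^{-d}\pi_V$. This gives $\theta=0$, and it is the case called global moves in the Letter. Exact sampling, $P_V(x,\cdot)=\pi_V$, also has $\theta=0$.

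*Langevin dynamics.* Consider overdamped or underdamped dynamics on a flat torus of dimension $N$, with a smooth potential and a Lipschitz CV map $\xi$, observed at a fixed interval. Let $\chi$ be the norm of the momentum, or zero in the overdamped case. Take $q>\max(3N,4,d)$ and $t_0=c(1+\operatorname{Lip}V)^{-2}$.

Over times at most $t_0$, the Girsanov density relative to the force-free process has bounded fourth moment. The force-free position at a small time $t$ has density at most $Ct^{-3N/2}$. Hölder's inequality and the Markov property therefore give, for the position $x_t$ and any $f$,

$$\mathbb E f(x_t)^2\le C\min(t,t_0)^{-3N/q}\|f\|_q^2.$$

By Girsanov's theorem, the relative entropy of $P_V(x,\cdot)$ with respect to $P_{V'}(x,\cdot)$ is at most

$$C\int\mathbb E\big|\nabla[(V-V')\circ\xi](x_t)\big|^2dt\le C(1+\operatorname{Lip}V)^2\|V-V'\|^2.$$

Relative entropy dominates $d_H^2$, so Eq. (8) holds.

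The same comparison with the explicit force-free Gaussian law bounds the $L^2(\pi_V)$ norm of the density at time $t_0$ by $C(1+\operatorname{Lip}V)^Ce^{C\operatorname{osc}V+C\chi(x)^2}$. It remains to bound the $L^2$ relaxation rate.

The position marginal of $\pi_V$ has Poincaré constant at most $Ce^{\beta\operatorname{osc}V}$ [21], which settles the overdamped case. In the underdamped case we use the hypocoercivity theorem of Ref. [22]. It gives exponential $L^2$ relaxation with a bounded prefactor, at a rate whose inverse is polynomial in the Poincaré constant and in a constant $C_M$ satisfying

$$\|\operatorname{Hess}f\|_2\le C_M\|f-\mathcal Lf\|_2.$$

Here $\mathcal L$ is the overdamped generator, and the norms refer to the position marginal. On a flat torus, the Hessian and the Laplacian have equal unweighted $L^2$ norms. Moreover, $\|\nabla f\|_2+\|\mathcal Lf\|_2\le C\|f-\mathcal Lf\|_2$. Thus $C_M\le C(1+\operatorname{Lip}V)e^{\beta\operatorname{osc}V}$.

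These bounds involve no second derivatives of the bias. They pass to Lipschitz biases by mollifying the potential and using the Girsanov estimate above. This proves Eq. (7).

Finally, after one deposition interval the momentum norm is at most $a_0\chi+C(1+\operatorname{Lip}V)$ plus the norm of a fixed Gaussian vector, with $a_0<1$. Taking exponential moments gives Eq. (9).
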